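\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Approximation of relaxed McKean--Vlasov controls\\ by Lipschitz feedbacks for atomless initial laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study controlled McKean--Vlasov equations with a compact action space and bounded continuous coefficients that are Lipschitz in the state and its law. The control may enter both coefficients, no convexity is assumed, and the diffusion may vanish anywhere, even identically. We prove that, if the initial law has no atoms, the state--action occupation measure of every relaxed control is a limit of those of Markov feedbacks that are Lipschitz in the state. These feedbacks mix finitely many actions. They can be taken strict if the action space is connected by Lipschitz paths and the coefficients are Lipschitz in the action. The relaxed, open-loop and Lipschitz closed-loop values then agree for bounded continuous costs. Every initial law with an atom admits a counterexample. For a deterministic initial state, under the same assumptions on the actions, we describe exactly what Lipschitz feedbacks can approximate.
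\end{abstract}

\section{Introduction}

This paper concerns the controlled McKean--Vlasov stochastic differential equation (MVSDE)
\begin{equation}\label{mv}
\left\{\begin{array}{l}
dX_t=b(t,X_t,\PP_{X_t},u_t)\,dt+\sigma(t,X_t,\PP_{X_t},u_t)\,dB_t,\\
\PP_{X_0}=\mu_0,
\end{array}\right.
\end{equation}
where $\PP_{X_t}$ is the law of $X_t$, together with the cost
\[
J=E\Big[\int_0^Th(t,X_t,\PP_{X_t},u_t)\,dt+g(X_T,\PP_{X_T})\Big].
\]
Three notions of control are in use. A strict open-loop control is an adapted process. A relaxed control is a measure-valued process, and in this class an optimum exists. A feedback has the form $u(t,X_t)$. It turns the problem into the control of a Fokker--Planck equation \cite{BFY,PW}, and it is commonly taken Lipschitz in $x$ so that (\ref{mv}) stays well posed. One wants to know whether the three notions give the same value.

The equality of the strict and relaxed values is the application which concludes the stability theory of Bahlali, Mezerdi and Mezerdi \cite{BMM}, our starting point; see also Lacker \cite[Theorem 2.4]{La}. Less is known about feedbacks. Under Filippov's convexity condition, \cite[Theorem 2.3]{La} gives a measurable optimal feedback, whose equation may have several solutions. Djete \cite{Dj} proves the equivalence of open and closed loop without convexity, for a uniformly elliptic and uncontrolled diffusion, in a model with common noise. For $\sigma=0$, Cavagnari, Lisini, Orrieri and Savar\'e \cite{CLOS} compare open-loop controls with Borel feedbacks under convexity. For problems without mean-field terms, see Krylov \cite[Chapter 5]{Kr} on nearly optimal Markov strategies. Lipschitz policies for such problems are obtained in \cite{PY} for nondegenerate diffusions, and in \cite{BCSW} for degenerate ones after time discretization.

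Our main result, Theorem \ref{main}, needs neither convexity nor any nondegeneracy. For bounded Lipschitz coefficients and an atomless $\mu_0$, Lipschitz feedbacks which mix finitely many actions approximate the occupation measure of every relaxed control. Strict Lipschitz feedbacks do the same if the action space is connected by Lipschitz paths and the coefficients are Lipschitz in the action. The atomless laws are exactly those for which this holds for all coefficients (Proposition \ref{sharp}). For the deterministic initial state used in \cite{BMM}, and under the same assumptions on the actions, Theorem \ref{dirac} identifies the closure of the feedbacks. If the control acts on the initial drift, the values agree for all costs if and only if deterministic controls can switch the noise on arbitrarily early. Atomlessness plays a similar part in optimal transport \cite{Pr} and in discrete-time decision processes \cite{FP}.

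The proof makes the state follow an auxiliary open-loop process. This is the idea of control with a guide, due to Krasovskii and Subbotin \cite{KS} and used for mean-field dynamics in \cite{Av}. While the law of the state is atomless, the Dvoretzky--Wald--Wolfowitz theorem \cite{DWW} makes the action of the guide a function of the state. The difficulty is that limits of feedbacks can create atoms where the noise vanishes. We deal with it in two steps. First, we reduce the problem to merging two populations at a time, so that an atom has to be split in one direction only. Second, we show that a repelling threshold feedback cannot create atoms, however intermittent the noise is. This allows a nearly atomic cloud to be split at full speed.

\section{Formulation of the problem and preliminary results}

\subsection{Assumptions}

The action space $\A$ is a compact metric space. We write $W_p$ for the Wasserstein distances, equip $\mathcal P_2=\mathcal P_2(\R^d)$ with $W_2$, and fix $\mu_0\in\mathcal P_2$. Matrices carry the Frobenius norm. For a vector martingale, $\langle M\rangle$ is the sum of the brackets of its coordinates. Probability spaces are enlarged by independent variables when needed. The following two conditions are always in force.

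\medskip
\noindent$\mathbf{(H_1)}$ The map $(b,\sigma):[0,T]\times\R^d\times\mathcal P_2\times\A\to\R^d\times\R^{d\times d'}$ is bounded and continuous. It is Lipschitz in $(x,\mu)$, uniformly in $(t,a)$.

\medskip
\noindent$\mathbf{(H_2)}$ The costs $h$ and $g$ are bounded and continuous.

\medskip
\noindent The next condition is used only for strict feedbacks, and only where stated.

\medskip
\noindent$\mathbf{(H_3)}$ Any two points of $\A$ are joined by a Lipschitz path, and $b,\sigma$ are Lipschitz in $a$, uniformly in the other variables.

\medskip
Recall that an MVSDE with bounded coefficients, Lipschitz in $(x,\mu)$, has a unique strong solution. It is unique in law and depends continuously in $L^2$ on its initial value; see \cite[Theorem 4.21]{CD} and \cite[Sections 3 and 5]{BMM}.

\subsection{Relaxed controls}

\begin{definition}
A \emph{relaxed control} consists of a filtered probability space, a progressive $\mathcal P(\A)$-valued process $q$ and a continuous adapted process $X$, with $\PP_{X_0}=\mu_0$, such that
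\[
X_t-X_0-\int_0^t\!\int_\A b(s,X_s,\PP_{X_s},a)\,q_s(da)\,ds
\]
is a martingale with matrix bracket $\int_0^t\int_\A\sigma\sigma^*(s,X_s,\PP_{X_s},a)\,q_s(da)\,ds$. Its \emph{occupation measure} is
\[
m(dt,dx,da)=E[\delta_{X_t}(dx)\,q_t(da)]\,dt.
\]
The set of these measures, with the weak topology, is denoted by $\mathcal R$.
\end{definition}

By \cite[Theorem IV-2]{EM}, this martingale is the integral of $\sigma$ against a vector $M$ of orthogonal martingale measures with intensity $q_t(da)dt$. Strict controls correspond to $q_t=\delta_{u_t}$. The measure $m$ determines the marginals $\PP_{X_t}$ and the cost $J(m)$, in which $h$ is averaged against $q_t$. Since the coefficients are bounded,
\begin{equation}\label{four}
E\Big[\sup_{s\le r\le t}|X_r-X_s|^4\,\Big|\,\F_s\Big]\le C(t-s)^2.
\end{equation}

\begin{lemma}\label{compact}
Every sequence of relaxed controls has a subsequence along which $(X,dt\,q_t)$ converges in law to a relaxed control, with marginals converging in $W_2$ uniformly in time. The set $\mathcal R$ is compact. The marginals (uniformly in time) and the cost are continuous functions of $m\in\mathcal R$.
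\end{lemma}

\begin{proof}
This is the standard argument of \cite{ENJ,La}. The bound (\ref{four}) and the compactness of $\A$ give tightness, as well as uniform integrability of $\sup_t|X_t|^2$. Hence the marginals converge as stated. The martingale problem passes to the limit because its coefficients are bounded and continuous. The last assertion follows by taking subsequences, since $m$ determines the marginals.
\end{proof}

\subsection{Feedbacks and switching controls}

A \emph{Lipschitz feedback} is a Borel map $u:[0,T]\times\R^d\to\A$ which is Lipschitz in $x$, uniformly in $t$. Under $\mathbf{(H_3)}$, equation (\ref{mv}) with $u_t=u(t,X_t)$ is strongly well posed. Let $\mathcal L\subset\mathcal R$ be the set of the resulting occupation measures.

Given distinct actions $a_1,\dots,a_k$ and $0<\kappa\le1/k$, put
\[
\Delta=\Big\{q\in[\kappa,1]^k:\ \sum_iq_i=1\Big\},
\]
and identify $q$ with $\sum_iq_i\delta_{a_i}$. Define
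\[
\hat b(t,x,\mu,q)=\sum_iq_i\,b(t,x,\mu,a_i),\qquad
\hat\sigma(t,x,\mu,q)=\big(\sqrt{q_i}\,\sigma(t,x,\mu,a_i)\big)_{i\le k}.
\]
Both are Lipschitz in $(x,\mu,q)$, and $\hat b$ and $\hat\sigma\hat\sigma^*$ are affine in $q$. Moreover
\begin{equation}\label{comp}
\kappa\,\varsigma^2\le|\hat\sigma|^2\le\varsigma^2,\qquad\text{where }\
\varsigma(t,x,\mu)=\Big(\sum_i|\sigma(t,x,\mu,a_i)|^2\Big)^{1/2}.
\end{equation}
A $\Delta$-valued control acts through the equation
\begin{equation}\label{mixed}
dX_t=\hat b(t,X_t,\PP_{X_t},q_t)\,dt+\hat\sigma(t,X_t,\PP_{X_t},q_t)\,dB_t,
\end{equation}
where $B=(B^1,\dots,B^k)$ has dimension $kd'$.

\begin{definition}
A \emph{mixed feedback} is a map $q:[0,T]\times\R^d\to\Delta$, for some $\Delta$ as above, which is piecewise constant in $t$ and Lipschitz in $x$. The set of their occupation measures is denoted by $\mathcal M$.

Let $q^1,\dots,q^N$ be mixed feedbacks with the same $\Delta$. A \emph{switching control} with these \emph{modes} is a control $q_t=q^{I_t}(t,X_t)$, where $I$ is adapted, takes values in $\{1,\dots,N\}$, and is constant on the left-closed intervals of a finite deterministic partition.
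\end{definition}

\begin{lemma}\label{step}
The occupation measures of switching controls with constant modes are dense in $\mathcal R$.
\end{lemma}

\begin{proof}
Take a relaxed control with martingale measure $M$, and $\eta>0$. Partition $\A$ into Borel sets $A_i\ni a_i$ of diameter at most $\eta$, and put $p^i_t=q_t(A_i)$. By orthogonality, $M(A_i\times[0,t])=\int_0^t\sqrt{p^i_s}\,dB^i_s$ for independent Brownian motions $B^i$. Choose an adapted step process $\tilde p$, with finitely many values in the open simplex, such that $E\int_0^T\sum_i|p^i_t-\tilde p^i_t|\,dt\le\eta$. Let $\tilde X$ solve (\ref{mixed}) with control $\tilde p$ and $\tilde X_0=X_0$. As $|\sqrt p-\sqrt{\tilde p}|^2\le|p-\tilde p|$, Gronwall's lemma gives
\[
E\sup_{t\le T}|X_t-\tilde X_t|^2\le C\eta+CE\int_0^T\omega_t(\eta)^2\,dt.
\]
Here $\omega_t$ is the modulus of continuity of $(b,\sigma)(t,X_t,\PP_{X_t},\cdot)$, and $C$ does not depend on the partition. The right side tends to $0$ with $\eta$, so the occupation measures converge.
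\end{proof}

\section{Atoms of the marginal distributions}

\subsection{Points where the noise is present}

\begin{lemma}\label{noise}
Let $X$ be an It\^o process with bounded drift and diffusion, and with martingale part $M$. Let $t>0$. Suppose that $d\langle M\rangle_s/ds\ge c>0$ whenever $(s,X_s)$ lies in a neighbourhood $O$ of $(t,y)$. Then $P(X_t=y)=0$.
\end{lemma}

\begin{proof}
Suppose first that the lower bound holds throughout some interval $[t-\eta,t]$. For $s<t$ close to $t$, the conditional variance of $X_t$ given $\F_s$ is at least $c(t-s)/2$. If $X'_t$ is a conditionally independent copy, the Cauchy--Schwarz inequality and (\ref{four}) give
\[
c(t-s)\le E\big[|X_t-X'_t|^2\,\big|\,\F_s\big]\le C(t-s)\big(1-P(X_t=y\,|\,\F_s)^2\big)^{1/2}.
\]
So $P(X_t=y\,|\,\F_s)$ stays below a constant smaller than $1$. By path continuity and L\'evy's zero--one law, it converges to $1_{\{X_t=y\}}$ as $s\uparrow t$. Hence $P(X_t=y)=0$.

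In general, apply this to $X+\int_{t-1/n}^{\cdot}1_{\{(s,X_s)\notin O\}}\,d\beta_s$, where $\beta$ is an independent Brownian motion. On $\{X_t=y\}$, the added term vanishes at time $t$ for all large $n$.
\end{proof}

\subsection{Threshold feedbacks}

The next result allows the noise to vanish. Nothing is required of the control on the threshold hyperplane, so it applies to limits of feedbacks.

\begin{proposition}\label{threshold}
On $[t_0,t_1]$, let
\[
dX_s=\big(\bar b(s,X_s)+\theta_s\,w(s,X_s)\big)ds+dM_s,\qquad
\kappa\,\varsigma(s,X_s)^2\le\frac{d\langle M\rangle_s}{ds}\le\varsigma(s,X_s)^2.
\]
Here $M$ is a continuous martingale, $\kappa>0$, and $\theta$ is progressive with values in $[-1,1]$. The functions $\bar b,w$ and $\varsigma\ge0$ are bounded, Borel, and Lipschitz in $x$ uniformly in $s$. Suppose that, for some $e\in\R^d$, some $C_0>0$ and a deterministic Borel function $c_s$,
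\[
|w|\le C_0\,e\cdot w,\qquad
\theta_s=\sgn(e\cdot X_s-c_s)\quad\text{a.e. on }\{e\cdot X_s\ne c_s\}.
\]
If $X_{t_1}$ has an atom, there is a deterministic solution of $\dot\gamma_s=\bar b(s,\gamma_s)+\theta'_sw(s,\gamma_s)$, with $|\theta'|\le1$, such that
\[
P(X_{t_0}=\gamma_{t_0})>0\qquad\text{and}\qquad\varsigma(s,\gamma_s)=0\ \text{ for a.e. }s.
\]
In particular, if $X_{t_0}$ is atomless, so is $X_{t_1}$.
\end{proposition}

\begin{proof}
Rescaling $e$ and $c_s$, assume $C_0=1$. Let $y$ be the atom. Choose $(\gamma,\theta')$ solving the ordinary equation with $\gamma_{t_1}=y$ and with $\theta'_s=\sgn(e\cdot\gamma_s-c_s)$ when $e\cdot\gamma_s\ne c_s$. To obtain it, replace $\sgn$ by $\tanh(n\,\cdot)$, solve backward, and take a uniform limit of the paths and a weak limit of the controls. Put
\[
Z=X-\gamma,\qquad v_s=\varsigma(s,\gamma_s),\qquad G_s=|\theta_s-\theta'_s|\,|w(s,X_s)|.
\]
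Then
\[
dZ_s=\big((\theta_s-\theta'_s)w(s,X_s)+\beta_s\big)ds+dM_s,\qquad|\beta_s|\le C|Z_s|,\qquad(\theta_s-\theta'_s)\,e\cdot Z_s\ge0.
\]

\emph{Step 1: a distance which the control cannot reduce.} Let $U$ be a real continuous semimartingale with finite variation part $V$. Tanaka's formula holds with either convention $\sgn(0)=\pm1$, with a nondecreasing remainder, and the martingale part does not charge $\{U=0\}$ \cite[Chapter VI]{RY}. Hence, with $\sgn(0)=0$,
\[
d|U|\ge\sgn(U)\,dU+1_{\{U=0\}}|dV|,
\]
meaning that the difference is nondecreasing. For $U=e\cdot Z$, the finite variation part of $d|U|$ is therefore at least $(G-C|Z|)ds$. That of $d|Z|$ is at least $-(G+C|Z|)ds$, as one sees from It\^o's formula for $(\eta+|Z|^2)^{1/2}$ as $\eta\to0$. So $N=|Z|+2|e\cdot Z|$ satisfies
\begin{equation}\label{N}
dN_s\ge(G_s-CN_s)\,ds+d\tilde M_s,\qquad d\langle\tilde M\rangle_s\le C(v_s^2+N_s^2)\,ds,
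\end{equation}
for a continuous martingale $\tilde M$.

Let $t_2\ge t_0$ be the smallest time such that $v=0$ a.e. on $[t_2,t_1]$. On this interval, until $N$ vanishes, $\log N$ has drift bounded below and bounded diffusion. Thus $N$ cannot reach $0$ from a positive value, and
\[
P(N_{t_2}=0)\ge P(N_{t_1}=0)>0.
\]
It remains to prove that $t_2=t_0$.

\emph{Step 2: no return from the scale of the noise.} Suppose $t_2>t_0$. For $s\in[t_0,t_2)$, define
\[
\ell^2=K\int_s^{t_2}v_r^2\,dr>0,\qquad\tau=\inf\{r\ge s:N_r\ge\ell\}\wedge t_2.
\]
Apply It\^o's formula to $((\ell-N)^+)^2$ and use (\ref{N}). On $\{N_\tau\ge\ell\}$ this gives
\[
\ell^2\,P(N_{t_2}=0\,|\,\F_\tau)\le C\ell^2\big(K^{-1}+t_2-s\big).
\]
Fix $K$ so large that this probability is at most $1/2$ for all $s$ close to $t_2$. With $p=P(N_\tau>0\,|\,\F_s)$, we get $P(N_{t_2}>0\,|\,\F_s)\ge p/2$.

\emph{Step 3: a lower bound for $p$.} On $\{N_s\ge\ell\}$ we have $p=1$. On $\{N_s<\ell\}$ we have $|Z|\le N\le\ell$ on $[s,\tau]$, and (\ref{N}) yields
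\[
E\Big[\int_s^\tau G_r\,dr\,\Big|\,\F_s\Big]\le\ell p+C\ell(t_2-s).
\]
It\^o's formula for $|Z|^2$ then gives
\[
E\big[\langle M\rangle_\tau-\langle M\rangle_s\,\big|\,\F_s\big]\le3\ell^2p+C\ell^2(t_2-s).
\]
On the other hand, $\varsigma(r,X_r)^2\ge v_r^2/2-C|Z_r|^2$, and $\tau=t_2$ when $N_\tau=0$. So the left side is at least $\kappa\ell^2(1-p)/(2K)-C\ell^2(t_2-s)$. Therefore
\[
\frac{\kappa}{2K}(1-p)\le3p+C(t_2-s).
\]
Thus $P(N_{t_2}>0\,|\,\F_s)$ is bounded below by a positive constant as $s\uparrow t_2$. L\'evy's zero--one law gives $N_{t_2}>0$ a.s., which contradicts Step 1.
\end{proof}

\begin{corollary}\label{lip}
Let $X$ solve an It\^o equation whose coefficients are bounded, Borel, and Lipschitz in $x$ uniformly in time. If $X_t$ has an atom, then the solution issued from some atom of $X_0$ is deterministic on $[0,t]$, and the diffusion coefficient vanishes along it a.e. In particular, an atomless law remains atomless.
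\end{corollary}

\begin{proof}
Take $w=0$, $e=0$, $c_s=0$, $\kappa=1$, and let $\varsigma$ be the norm of the diffusion coefficient.
\end{proof}

The corollary applies to a Lipschitz MVSDE once its marginals are inserted in the coefficients.

\section{Splitting an atomless distribution}

Fix $e\in\R^d$ and $\bar\theta\in[-1,1]$. We measure how far a law $\lambda$ is separated in the direction $e$ by
\begin{equation}\label{psi}
\Psi(\lambda)=\max\big\{E[S\,e\cdot\xi]:\ \PP_\xi=\lambda,\ |S|\le1,\ ES=\bar\theta\big\}.
\end{equation}
By gluing couplings, $\Psi$ is $|e|$-Lipschitz for $W_1$. Suppose $|\bar\theta|<1$, and let $c$ be the lower quantile of $e\cdot\xi$ of order $(1-\bar\theta)/2$. Then $\Psi(\lambda)=E|e\cdot\xi-c|+c\bar\theta$, and an admissible $S$ is optimal exactly when
\begin{equation}\label{opt}
S=\sgn(e\cdot\xi-c)\quad\text{on }\{e\cdot\xi\ne c\}.
\end{equation}
Embed the set $\{e\cdot x=c\}$ measurably in $\R$ and cut it at a suitable quantile. This gives an optimizer $S=\vartheta_\lambda(\xi)$, where $\vartheta_\lambda=\pm1$ except at one point at most. Consequently
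\begin{equation}\label{pure}
\int(1-\vartheta_\lambda^2)\,d\lambda\le\operatorname{at}(\lambda):=\max_x\lambda(\{x\}).
\end{equation}
The function $\operatorname{at}$ is upper semicontinuous for weak convergence.

On an interval $[t_0,t_1]$, consider
\begin{equation}\label{aux}
dX_s=\big(\bar b(s,X_s)+\theta_sw(s,X_s)\big)ds+\Sigma(s,X_s,\theta_s)\,dB_s,\qquad\theta_s\in[-1,1].
\end{equation}
The functions $\bar b,w,\Sigma$ and a function $\varsigma(s,x)\ge0$ may depend on a parameter in a compact metric space $\mathcal K$. They are bounded, jointly continuous, and uniformly Lipschitz in $(x,\theta)$. We assume that $\Sigma\Sigma^*$ is affine in $\theta$, and that
\[
\kappa\varsigma^2\le|\Sigma|^2\le\varsigma^2,\qquad|w|\le C_0\,e\cdot w.
\]
In the application the parameter is the flow of marginals, which is not known in advance. We therefore use \emph{rules}. A rule has a finite list of pairs, each made of a Lipschitz function $\theta:\R^d\to[-1,1]$ and a positive duration. It selects a pair from the current law of $X$, applies $\theta_s=\theta(X_s)$ for that duration, and repeats until $t_1$.

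\begin{proposition}\label{split}
Let $X_{t_0}$ have an atomless law $\lambda_0\in\mathcal P_2$, let $|\bar\theta|<1$ and let $\eta>0$. There is a rule such that, for every value of the parameter, $|E\theta_s-\bar\theta|\le\eta$ for all $s$, and
\[
\Psi(\PP_{X_{t_1}})\ge\Psi(\lambda_0)+\int_{t_0}^{t_1}E\big[\theta_s\,e\cdot\bar b(s,X_s)+e\cdot w(s,X_s)\big]ds-\eta.
\]
\end{proposition}

\begin{proof}
By (\ref{four}), the laws of $X_s$ lie in a compact subset of $\mathcal P_2$ which does not depend on the control or the parameter. Fix $\eps\in(0,1)$. For each $\lambda$ in this set, choose a Lipschitz $\theta_\lambda:\R^d\to[-1,1]$ and then $\tau_\lambda\in(0,\eps]$ such that
\[
\int|\theta_\lambda-\vartheta_\lambda|\,d\lambda\le\eps,\qquad\operatorname{Lip}(\theta_\lambda)\sqrt{\tau_\lambda}\le\eps.
\]
Cover the set by finitely many $W_2$-balls with centres $\lambda$ and radii $\eps\tau_\lambda$. The rule finds the first ball containing the current law, and applies $\theta_\lambda$ for the time $\tau_\lambda$.

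Consider a step $[s,s']$ with centre $\lambda$. Take an $\F_s$-measurable $\xi$ of law $\lambda$ with $\|\xi-X_s\|_{L^2}\le\eps\tau_\lambda$, and put $S=\vartheta_\lambda(\xi)$. During the step, $\|X_r-\xi\|_{L^2}\le C\sqrt{\tau_\lambda}$ and $E|\theta_r-S|\le C\eps$. Hence
\begin{equation}\label{almost}
|E\theta_r-\bar\theta|\le C\eps,\qquad E[\theta_r\,e\cdot X_r]\ge\Psi(\PP_{X_r})-C\sqrt\eps.
\end{equation}
We also have $\Psi(\PP_{X_{s'}})\ge E[S\,e\cdot X_{s'}]$ and $E[S\,e\cdot X_s]\ge\Psi(\PP_{X_s})-2|e|\eps\tau_\lambda$. The martingale increment is orthogonal to $S$. Using (\ref{pure}), we obtain
\begin{equation}\label{gain}
\Psi(\PP_{X_{s'}})-\Psi(\PP_{X_s})\ge\int_s^{s'}E[\theta_r\,e\cdot\bar b+e\cdot w]\,dr-C\tau_\lambda\big(\eps+\operatorname{at}(\lambda)\big).
\end{equation}

We claim that $\operatorname{at}(\lambda)\to0$ as $\eps\to0$, uniformly over the parameter and over the centres actually used. Otherwise there are $\eps_n\to0$, parameters, and steps starting at times $s_n$ whose centres satisfy $\inf_n\operatorname{at}(\lambda_n)>0$. Along a subsequence, the parameters converge, $s_n\to s$, and $(X^n,\theta^n)$ converges in law, with the weak $L^2$ topology for $\theta^n$. The generator is affine in $\theta$. So, as in Lemma \ref{compact}, the limit $(X,\theta)$ solves the martingale problem of (\ref{aux}) with initial law $\lambda_0$. By upper semicontinuity, $X_s$ has an atom.

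Integrate (\ref{almost}) over arbitrary time intervals and pass to the limit. For a.e. $r$, we find that $\theta_r$ is an optimizer in (\ref{psi}) for $\xi=X_r$. By (\ref{opt}), Proposition \ref{threshold} applies, with $c_r$ the quantile of $e\cdot X_r$. So $X_s$ is atomless, and this contradiction proves the claim.

The durations $\tau_\lambda$ of the steps add up to at most $t_1-t_0+\eps$. It remains to sum (\ref{gain}) and to take $\eps$ small.
\end{proof}

\section{Approximation of switching controls}

\begin{theorem}\label{track}
The occupation measure of a switching control with $N$ modes belongs to $\overline{\mathcal M}$ in each of the following cases:

\emph{(a)} all relaxed controls have atomless marginals;

\emph{(b)} $N=2$ and $\mu_0$ is atomless.
\end{theorem}

\begin{proof}
Let $m^*$ and $(\nu_t)$ be the occupation measure and the marginals of the switching control. Fix a bounded Lipschitz function $f(t,x,a)$ with values in a Euclidean space, and put $z^*=\int f\,dm^*$. Define $\hat f$ as we defined $\hat b$. For a mixed feedback $q$ with the same $\Delta$ as the modes, and with state $X$, let
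\[
z_t(q)=E\int_0^t\hat f(s,X_s,q(s,X_s))\,ds.
\]
It suffices to show that $\inf_q|z_T(q)-z^*|=0$. We write $b^l,\sigma^l,f^l$ for $\hat b,\hat\sigma,\hat f$ evaluated at $q=q^l(s,x)$. Fix $\eps\in(0,1)$. Constants $C$ depend on $T,b,\sigma,f,\Delta$ and the modes, but not on $\eps$ or on any later choice.

\medskip
\emph{Step 1: guides.} Take a partition $\Pi$ of $[0,T]$ of mesh at most $\eps$, which contains the switching times and the jump times of the modes. For each $t'\in\Pi$, there are finitely many bounded continuous functions $\phi$ such that the conditions
\begin{equation}\label{cons}
\int\phi\,d\lambda=\int\phi\,d\nu_{t'}\ \text{ for these }\phi,\qquad\int|y|^2d\lambda\le\int|y|^2d\nu_{t'}
\end{equation}
imply $W_2^2(\lambda,\nu_{t'})\le\eps$. Indeed, otherwise a convergence determining sequence of functions would give laws converging weakly to $\nu_{t'}$, with converging second moments, but not in $W_2$.

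A \emph{guide from time $t$} is a triple $(\xi,Y,I)$ on some filtered space with the following properties.
\begin{itemize}
\item $\xi$ and $Y_t$ are $\F_t$-measurable and square integrable.
\item $(I_s)_{s\ge t}$ is adapted, takes values in $\{1,\dots,N\}$, and is constant on the intervals of $\Pi$.
\item $dY_s=b^{I_s}(s,Y_s,\nu_s)\,ds+\sigma^{I_s}(s,Y_s,\nu_s)\,dB_s$ on $[t,T]$.
\item $\PP_{Y_{t'}}$ satisfies (\ref{cons}) for every $t'\in\Pi$ with $t'>t$.
\end{itemize}
If $t<T$, comparison with the next point of $\Pi$ gives
\begin{equation}\label{near}
W_2^2(\PP_\xi,\nu_t)\le2E|\xi-Y_t|^2+C\eps.
\end{equation}
For a guide and a vector $z$, define the error
\[
D=E|\xi-Y_t|^2+|\zeta|^2,\qquad\zeta=z+E\int_t^Tf^{I_s}(s,Y_s)\,ds-z^*.
\]
Let $F(t)$ be the infimum of $D$ over all feedbacks $q$ and all guides from $t$ such that $z=z_t(q)$ and $\PP_\xi$ is the marginal of $q$ at time $t$.

The switching control is itself a guide, so $F(0)=0$. Next, continue a feedback by a constant after time $t$, and run its state from $\xi$ with the Brownian motion of the guide. Boundedness of the coefficients gives
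\[
F(t')\le F(t)+C(1+F(t))(t'-t),\qquad t'>t.
\]
So $F$ is bounded and $F(t)-Ct$ is nonincreasing. In particular, $F'$ exists a.e. and $F(t)\le\int_0^tF'(s)ds$. We shall prove that
\begin{equation}\label{dini}
\limsup_{\delta\downarrow0}\frac{F(t+\delta)-F(t)}\delta\le C(F(t)+\eps),\qquad t\in(0,T)\setminus\Pi.
\end{equation}
Gronwall's lemma then gives $\inf_q|z_T(q)-z^*|^2\le F(T)\le C\eps$, which proves the theorem. From now on, $t\in(0,T)\setminus\Pi$ is fixed.

\medskip
\emph{Step 2: a limiting guide.} Take a minimizing sequence for $F(t)$. Let $\mu^n$ be the marginals of its feedbacks at time $t$, and $z^n$ their values of $z_t$. Along a subsequence, $z^n\to z$ and $\mu^n\to\mu$ in $W_2$, where $\mu$ is a marginal of a $\Delta$-valued relaxed control (Lemma \ref{compact}). The guides are tight. Their martingale problem and the equalities in (\ref{cons}) pass to the limit, and the inequalities are preserved by Fatou's lemma. We get a guide with $\PP_\xi=\mu$ whose error, computed with $z$, satisfies $D\le F(t)$.

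In case (a), $\mu$ is atomless. In case (b), every $\mu^n$ is atomless by Corollary \ref{lip}, while Lemma \ref{noise} and (\ref{comp}) give
\begin{equation}\label{zero}
\varsigma(t,x,\mu)=0\quad\text{at every atom }x\text{ of }\mu.
\end{equation}

\medskip
\emph{Step 3: purification.} Write $I=I_t$. We use the following theorem \cite{DWW}. Let $\lambda$ be a finite atomless measure, let $\Gamma_l$ be finitely many bounded vector functions, and let $\pi_l\ge0$ be functions with sum $1$. Then there is a measurable $\iota$ such that
\[
\int\Gamma_{\iota(x)}(x)\,\lambda(dx)=\int\sum_l\pi_l\Gamma_l\,d\lambda.
\]
Let $\Gamma$ be the finite random vector made of $|\xi-Y_t|^2$, $\int_t^Tf^{I_s}(s,Y_s)ds$, and all the variables $\phi(Y_{t'})$, $|Y_{t'}|^2$ occurring in the constraints. Put
\[
\pi_l(x)=P(I=l\,|\,\xi=x),\qquad\Gamma_l(x)=E[\Gamma\,|\,\xi=x,\ I=l].
\]
Divide the complement of the atoms of $\mu$ into countably many Borel sets, on each of which $\{l:\pi_l>0\}$ is fixed and the corresponding $\Gamma_l$ are bounded. Apply the theorem on each set, with these indices only. This defines $\iota$ with $\pi_{\iota(x)}(x)>0$.

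Now multiply $P$ by the density equal to $1_{\{I=\iota(\xi)\}}/\pi_{\iota(\xi)}(\xi)$ when $\xi$ is not an atom, and to $1$ otherwise. The density is $\F_t$-measurable, so $B$ remains Brownian after $t$. The law of $\xi$ and the vector $E\Gamma$ are unchanged. We have therefore obtained a guide with the same $D$ and $\zeta$, for which $I=\iota(\xi)$ outside the atoms.

Choose atoms $x_1,\dots,x_K$ so that the other atoms have total mass at most $\eps$. In case (a), $K=0$. Let $\Omega_j=\{\xi=x_j\}$, let $\Omega_0$ be the complement of their union, and let $P_j,E_j$ denote conditioning on $\Omega_j$, for $j\ge1$. By density of Lipschitz functions in $L^2(\mu)$ and projection on $\Delta$, there is a Lipschitz map $R:\R^d\to\Delta$ with
\begin{equation}\label{R}
E\big[1_{\Omega_0}|R(\xi)-q^I(t,\xi)|^2\big]\le C\eps.
\end{equation}
Finally, take $\F_t$-measurable variables $\xi^n$ of law $\mu^n$ with $\xi^n\to\xi$ in $L^2$.

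\medskip
\emph{Step 4: the feedback on $[t,t+\delta]$.} In case (a) we simply use $R$. In case (b), index the modes by $\pm1$. For $|\theta|\le1$, put
\[
q^\theta=\tfrac{1+\theta}2\,q^{1}+\tfrac{1-\theta}2\,q^{-1}.
\]
The corresponding drift has the form $\bar b+\theta w$. Let $\bar b_j,w_j$ be the values of $\bar b,w$ at $(t,x_j,\mu)$. Put $\bar\theta_j=E_jI$, and define vectors $\bar p_j,e_j$ by
\begin{equation}\label{ej}
E_j[\,x_j-Y_t\,|\,I\,]=\bar p_j-Ie_j,
\end{equation}
with $e_j=0$ if $|\bar\theta_j|=1$. This is where $N=2$ is used. Let $\Psi_j$ be the function (\ref{psi}) for $(e_j,\bar\theta_j)$. Call $j$ \emph{active} if $e_j\cdot w_j>0$.

Choose $\rho>0$ so small that $[t,t+\rho]$ does not meet $\Pi$ and the following hold.
\begin{itemize}
\item The closed balls $\bar B(x_j,2\rho)$ are disjoint, and their union without the centres has $\mu$-mass at most $\eps$.
\item For active $j$, we have $e_j\cdot w(s,x,\mu')\ge e_j\cdot w_j/2$ whenever $0\le s-t\le\rho$, $|x-x_j|\le\rho$ and $W_2(\mu',\mu)\le\rho$.
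\end{itemize}
Let $\chi_j$ be Lipschitz with values in $[0,1]$, equal to $1$ on $\bar B(x_j,\rho)$ and supported in $\bar B(x_j,2\rho)$. We continue the $n$-th feedback on $[t,t+\delta]$ by
\[
q(s,x)=\Big(1-\sum_j\chi_j(x)\Big)R(x)+\sum_j\chi_j(x)\,q^{\theta_j(s,x)}(t,x),
\]
with $\theta_j$ defined below. In both cases, let $X$ be the state, started from $\xi^n$ and driven by the Brownian motion of the guide. For small $\delta$ and large $n$, the bound (\ref{four}) gives $W_2(\PP_{X_s},\mu)\le\rho$ on $[t,t+\delta]$, whatever the $\theta_j$ are.

For inactive $j$, take $\theta_j\equiv\bar\theta_j$. For active $j$, let $\tilde X^j$ start from $\xi^n$ under $P_j$ and solve the auxiliary equation with coefficients
\[
(\hat b,\hat\sigma)\big(s,\ \mathrm{pr}_j(x),\ \PP_{X_s},\ q^\theta(t,\mathrm{pr}_j(x))\big),\qquad\theta=\theta_j(s,x),
\]
where $\mathrm{pr}_j$ is the projection on $\bar B(x_j,\rho)$. This equation is of the form (\ref{aux}). Its parameter $(\PP_{X_s})_s$ ranges over the compact set of relaxed marginal flows that stay within distance $\rho$ of $\mu$ on $[t,t+\delta]$. Its initial law is atomless, being dominated by a multiple of $\mu^n$. We let $\theta_j$ be produced by the rule of Proposition \ref{split}, with $\eta=\delta^2$.

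This definition is not circular. Between consecutive selection times of the rules, all the functions $\theta_j$ are fixed. They determine $X$, then the $\tilde X^j$, and then the next selection. There are finitely many selections, all deterministic, so $q$ is a mixed feedback.

\medskip
\emph{Step 5: the error at the atoms.} From now on, $o(\delta)$ denotes a quantity $r_{n,\delta}$ such that $\delta^{-1}\limsup_n|r_{n,\delta}|\to0$ as $\delta\to0$.

After $n\to\infty$, the $P_j$-probability that $X$ does not stay in $\bar B(x_j,\rho)$ is $O(\delta^2)$, by (\ref{four}). For active $j$, we have $X=\tilde X^j$ outside this event, so $E_j|X_{t+\delta}-\tilde X^j_{t+\delta}|=o(\delta)$. For every $j\ge1$, we deduce
\begin{equation}\label{use}
\int_t^{t+\delta}E_j\theta_j(s,X_s)\,ds=\delta\bar\theta_j+o(\delta).
\end{equation}
Continuity of the coefficients and (\ref{zero}) then give
\begin{equation}\label{mom}
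E_jX_{t+\delta}=x_j+\delta(\bar b_j+\bar\theta_jw_j)+o(\delta),\qquad E_j|X_{t+\delta}-x_j|^2=o(\delta).
\end{equation}
The law $\lambda_j$ of $X_{t+\delta}$ under $P_j$ satisfies
\begin{equation}\label{sep}
\Psi_j(\lambda_j)\ge\bar\theta_j\,e_j\cdot x_j+\delta\big(\bar\theta_j\,e_j\cdot\bar b_j+e_j\cdot w_j\big)+o(\delta).
\end{equation}
For active $j$, this follows from Proposition \ref{split} and the Lipschitz continuity of $\Psi_j$. For inactive $j$, take $S=\bar\theta_j$ in (\ref{psi}), and use (\ref{mom}) together with $\bar\theta_j^2\,e_j\cdot w_j\ge e_j\cdot w_j$.

We now couple the new law with the guide. On $\Omega_0$, put $\xi'=X_{t+\delta}$. By randomization, the maximum $\Psi_j(\lambda_j)$ is attained with $S\in\{-1,1\}$, and such an $S$ has the law of $I$ under $P_j$. So on $\Omega_j$ we can construct $\xi'$, as a function of $I$ and of a new independent variable, with law $\lambda_j$ and with $E_j[I\,e_j\cdot\xi']=\Psi_j(\lambda_j)$. Then $\PP_{\xi'}=\PP_{X_{t+\delta}}$. Together with the restriction of the old guide, $\xi'$ forms a guide from $t+\delta$.

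Put $p=\xi-Y_t$. Under $P_j$, the variables $\xi'$ and $p$ are conditionally independent given $I$. By (\ref{ej}), (\ref{mom}), (\ref{sep}) and $I^2=1$,
\begin{align*}
E_j[p\cdot(\xi'-x_j)]&=\bar p_j\cdot(E_j\xi'-x_j)-\Psi_j(\lambda_j)+\bar\theta_j\,e_j\cdot x_j\\
&\le\delta\,E_j\big[(\bar p_j-Ie_j)\cdot(\bar b_j+Iw_j)\big]+o(\delta)\\
&=\delta\,E_j\big[p\cdot b^I(t,x_j,\mu)\big]+o(\delta).
\end{align*}
For the guide, we have
\begin{align*}
E_j[p\cdot(Y_{t+\delta}-Y_t)]&=\delta\,E_j[p\cdot b^I(t,Y_t,\nu_t)]+o(\delta),\\
E_j|Y_{t+\delta}-Y_t|^2&=\delta\,E_j|\sigma^I(t,Y_t,\nu_t)|^2+o(\delta).
\end{align*}
Expand the square of $\xi'-Y_{t+\delta}=p+(\xi'-x_j)-(Y_{t+\delta}-Y_t)$. Since $\sigma^I(t,x_j,\mu)=0$, the Lipschitz condition yields
\begin{equation}\label{at}
E_j|\xi'-Y_{t+\delta}|^2\le E_j|p|^2+C\delta\big(E_j|p|^2+W_2^2(\mu,\nu_t)\big)+o(\delta).
\end{equation}

\medskip
\emph{Step 6: the remaining terms.} Outside the balls, $q=R$. As $n\to\infty$ and $\delta\to0$, we have $X_s\to\xi$ and $Y_s\to Y_t$ in $L^2$, uniformly on $[t,t+\delta]$. By (\ref{R}) and the choice of $\rho$,
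\begin{equation}\label{mis}
\int_t^{t+\delta}E\big[1_{\Omega_0}|q(s,X_s)-q^I(s,Y_s)|^2\big]ds\le C\delta(D+\eps)+o(\delta).
\end{equation}
It\^o's formula, (\ref{near}) and (\ref{mis}) give
\[
E\big[1_{\Omega_0}|\xi'-Y_{t+\delta}|^2\big]\le E\big[1_{\Omega_0}|p|^2\big]+C\delta(D+\eps)+o(\delta).
\]
Adding (\ref{at}), multiplied by $P(\Omega_j)$, we find
\[
E|\xi'-Y_{t+\delta}|^2\le E|p|^2+C\delta(D+\eps)+o(\delta).
\]
The new value of $\zeta$ is
\[
\zeta'=\zeta+z^n-z+E\int_t^{t+\delta}\big(\hat f(s,X_s,q(s,X_s))-f^I(s,Y_s)\big)ds.
\]
On $\Omega_0$, we bound the integral using (\ref{mis}). On $\Omega_j$, since $\hat f$ is affine in $\theta$, (\ref{use}) shows that its conditional mean is $\delta E_j[f^I(t,x_j)-f^I(t,Y_t)]+o(\delta)$. Hence $|\zeta'-\zeta|\le C\delta\sqrt{D+\eps}+o(\delta)$. Altogether,
\[
F(t+\delta)\le D+C\delta(D+\eps)+o(\delta).
\]
As $D\le F(t)$, this proves (\ref{dini}).
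\end{proof}

\section{Approximation of relaxed control problems}

\subsection{Atomless initial laws}

Under $\mathbf{(H_3)}$, let $V_{\rm rel}\le V_{\rm str}\le V_{\rm Lip}$ be the infima of the cost over relaxed controls, strict open-loop controls and Lipschitz feedbacks.

\begin{theorem}\label{main}
Assume $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and that $\mu_0$ is atomless.

i) We have $\overline{\mathcal M}=\mathcal R$. In particular, for every relaxed control there are mixed feedbacks whose costs converge to its cost and whose states satisfy
\[
\sup_{t\le T}W_2(\PP_{X^n_t},\PP_{X_t})\longrightarrow0.
\]

ii) If $\mathbf{(H_3)}$ also holds, then $\overline{\mathcal L}=\mathcal R$ and $V_{\rm rel}=V_{\rm str}=V_{\rm Lip}$.
\end{theorem}

\begin{proof}
i) Adjoin to the state a real label $\Lambda$, with $d\Lambda=0$, which is independent of $X_0$ and does not enter $b$ or $\sigma$. The extended system satisfies $\mathbf{(H_1)}$ in dimension $d+1$. Its mixed feedbacks $q(t,x,y)$ define relaxed controls of the original system. Let $\mathcal M_N\subset\mathcal R$ be the set of occupation measures obtained in this way from labels with at most $N$ values. Thus $\mathcal M_1=\mathcal M$.

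First, $\bigcup_N\mathcal M_N$ is dense in $\mathcal R$. Indeed, let $\Lambda$ be uniform on $[0,1]$. Every marginal of the extended system is then atomless. By Lemma \ref{step} and Theorem \ref{track}(a), every element of $\mathcal R$ is approximated by mixed feedbacks of this extended system. Keep such a feedback fixed and replace $\Lambda$ by $\lfloor N\Lambda\rfloor/N$. By stability with respect to the initial value, the occupation measures converge as $N\to\infty$.

Second, $\mathcal M_N\subset\overline{\mathcal M_{N-1}}$ for $N\ge2$. Let $\Lambda$ take the values $y_1,\dots,y_N$, and let $q$ be a mixed feedback for $(X,\Lambda)$. Put $\Lambda'=y_{N-1}$ if $\Lambda=y_N$, and $\Lambda'=\Lambda$ otherwise. For the state $(X,\Lambda')$, consider the two modes
\[
q^1(t,x,y)=q(t,x,y),\qquad q^2(t,x,y)=q(t,x,y_N).
\]
The given control is the switching control with $I=2$ on $\{\Lambda=y_N\}$ and $I=1$ elsewhere. The law of $(X_0,\Lambda')$ is atomless, so Theorem \ref{track}(b) gives the inclusion.

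By induction, $\mathcal M_N\subset\overline{\mathcal M}$ for all $N$. With Lemma \ref{compact}, this proves i).

ii) We apply chattering to a mixed feedback $q$. Put $Q_0=0$ and $Q_i=q_1+\dots+q_i$. Let $\psi:[1,k]\to\A$ be a Lipschitz path with $\psi(i)=a_i$, let $H(v)=\min(v^+,1)$, and let $\{\cdot\}$ denote the fractional part. Then
\[
u_n(t,x)=\psi\Big(1+\sum_{i=1}^{k-1}H\big(n(\{nt\}-Q_i(t,x))\big)\Big)
\]
is a Lipschitz feedback. It equals $a_i$ when $Q_{i-1}+1/n\le\{nt\}\le Q_i$. If continuous paths $x^n$ converge uniformly to $x$, the oscillation of $Q_i(t,x^n_t)$ over a period of length $1/n$ tends to $0$, except on the periods containing a jump time of $q$. Therefore
\[
dt\,\delta_{u_n(t,x^n_t)}(da)\longrightarrow dt\sum_iq_i(t,x_t)\,\delta_{a_i}(da).
\]
So every limit point given by Lemma \ref{compact} solves (\ref{mixed}) with $q_t=q(t,X_t)$. By uniqueness in law, its occupation measure is that of $q$. Hence $\mathcal M\subset\overline{\mathcal L}$, and ii) follows from i).
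\end{proof}

The hypothesis on the initial law cannot be weakened.

\begin{proposition}\label{sharp}
If $\mu_0$ has an atom, there are data satisfying $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ for which $V_{\rm rel}<V_{\rm Lip}$.
\end{proposition}

\begin{proof}
Take $\A=[-1,1]$, $\sigma=0$ and $b=ae$, where $e$ is a unit vector. A constant action, uniformly distributed and independent of $X_0$, gives an atomless terminal law $\nu$. Let $h=0$ and $g(x,\mu)=\min(1,W_2(\mu,\nu))$, so that $V_{\rm rel}=0$. Under a Lipschitz feedback, $X_T$ is a function of $X_0$. Its law therefore lies in the closed set $\{\operatorname{at}\ge\operatorname{at}(\mu_0)\}$, which does not contain $\nu$.
\end{proof}

\subsection{Deterministic initial states}

Let $\mu_0=\delta_x$. For a Borel function $\alpha:[0,T]\to\A$, let $\gamma^\alpha$ solve the ordinary equation
\[
\dot\gamma_t=b(t,\gamma_t,\delta_{\gamma_t},\alpha_t),\qquad\gamma_0=x.
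\]
The time at which this path meets the noise is
\[
t(\alpha)=\sup\Big\{t\le T:\int_0^t|\sigma(s,\gamma^\alpha_s,\delta_{\gamma^\alpha_s},\alpha_s)|^2ds=0\Big\}.
\]
Put $t_*=\inf_\alpha t(\alpha)$. Let $\mathcal R_0$ be the set of occupation measures of relaxed controls which coincide with some deterministic $\alpha$ on an interval $[0,s]$, where either $s>t(\alpha)$ or $s=T$. Such controls are not random until the noise has started.

\begin{theorem}\label{dirac}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ and $\mu_0=\delta_x$.

i) We have $\overline{\mathcal L}=\overline{\mathcal R_0}$, and hence $V_{\rm Lip}=\inf_{\mathcal R_0}J$.

ii) If $t_*=0$, then $\overline{\mathcal L}=\mathcal R$ and $V_{\rm Lip}=V_{\rm rel}$.

iii) If $t_*>0$ and $a\mapsto b(0,x,\delta_x,a)$ is not constant, then $V_{\rm rel}<V_{\rm Lip}$ for some cost satisfying $\mathbf{(H_2)}$.
\end{theorem}

\begin{proof}
Under a deterministic control $\alpha$, the state equals $\gamma^\alpha$ on $[0,t(\alpha)]$. It is atomless at every time $s>t(\alpha)$. Indeed, if $X_s$ has an atom, Corollary \ref{lip} shows that $X$ is deterministic on $[0,s]$ with vanishing diffusion, and then $s\le t(\alpha)$. We also note that changing an open-loop control on an interval of length $\eta$ changes its state by $O(\sqrt\eta)$ in $L^2$, by Gronwall's lemma.

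i) Take an element of $\mathcal R_0$. The function $\alpha$ is itself a Lipschitz feedback. If $s<T$, use it on $[0,s]$ and apply Theorem \ref{main} on $[s,T]$, starting from the atomless law $\PP_{X_s}$. This gives $\mathcal R_0\subset\overline{\mathcal L}$.

Conversely, let $u$ be a Lipschitz feedback with state $X$. Solve $\dot\gamma_t=b(t,\gamma_t,\delta_{\gamma_t},u(t,\gamma_t))$ from $x$, and put $\alpha_t=u(t,\gamma_t)$. By uniqueness, $X=\gamma$ on $[0,t(\alpha)]$. If $t(\alpha)=T$, the occupation measure is in $\mathcal R_0$. Otherwise, replace the process $u(t,X_t)$ by $\alpha_t$ on $[t(\alpha),s]$ and let $s\downarrow t(\alpha)$.

ii) Given a relaxed control and $s>0$, replace it on $[0,s]$ by some $\alpha$ with $t(\alpha)<s$. Letting $s\to0$ shows that $\mathcal R_0$ is dense in $\mathcal R$.

iii) By the proof of i), the state of every Lipschitz feedback is deterministic on $[0,t_*]$. Now toss a coin at time $0$ to choose between two constant actions with different initial drifts. The two conditional means of $X_t$ differ for all small $t>0$, so $X_t$ has positive variance. Take $g=0$ and $h=-(t_*-t)^+\min(1,\operatorname{Var}\mu)$. Then $V_{\rm rel}<0=V_{\rm Lip}$.
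\end{proof}

\begin{corollary}\label{atoms}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$, and let $\mu_0\in\mathcal P_2$ be arbitrary. Suppose that for every atom $x$ of $\mu_0$ there is an action $a$ with $\sigma(0,x,\mu_0,a)\ne0$. Then $\overline{\mathcal L}=\mathcal R$ and $V_{\rm Lip}=V_{\rm rel}$.
\end{corollary}

\begin{proof}
Let $\alpha$ be a deterministic control which takes each value of a dense sequence of $\A$ on intervals accumulating at $0$. Suppose that its state has an atom at a time $s>0$. Corollary \ref{lip} and continuity then give an atom $x$ of $\mu_0$ with $\sigma(0,x,\mu_0,\cdot)\equiv0$, which is excluded. So we may replace any relaxed control by $\alpha$ on $[0,s]$, apply Theorem \ref{main} on $[s,T]$, and let $s\to0$.
\end{proof}

\begin{remark}
The approximation concerns marginals and occupation measures, not laws of paths, and the proof gives no bound on the Lipschitz constants of the feedbacks. We do not describe $\overline{\mathcal L}$ for initial laws which have atoms, are not Dirac masses, and fall outside Corollary \ref{atoms}.
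\end{remark}

\begin{thebibliography}{99}
\bibitem{Av} Yu. Averboukh, Krasovskii--Subbotin approach to mean field type differential games, \emph{Dyn. Games Appl.} 9 (2019).
\bibitem{BMM} K. Bahlali, M. A. Mezerdi, B. Mezerdi, Stability of McKean--Vlasov stochastic differential equations and applications, arXiv:1902.03478.
\bibitem{BFY} A. Bensoussan, J. Frehse, P. Yam, \emph{Mean Field Games and Mean Field Type Control Theory}, Springer, 2013.
\bibitem{BCSW} O. Bokanowski, J.-F. Chassagneux, M. Scaratti, X. Warin, Neural feedback approximation for stochastic control with degenerate diffusions: error estimates and numerical analysis, arXiv:2607.10254.
\bibitem{CD} R. Carmona, F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I}, Springer, 2018.
\bibitem{CLOS} G. Cavagnari, S. Lisini, C. Orrieri, G. Savar\'e, Lagrangian, Eulerian and Kantorovich formulations of multi-agent optimal control problems: equivalence and Gamma-convergence, \emph{J. Differential Equations} 322 (2022).
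\bibitem{Dj} M. F. Djete, Large population games with interactions through controls and common noise: convergence results and equivalence between open-loop and closed-loop controls, arXiv:2108.02992.
\bibitem{DWW} A. Dvoretzky, A. Wald, J. Wolfowitz, Relations among certain ranges of vector measures, \emph{Pacific J. Math.} 1 (1951).
\bibitem{EM} N. El Karoui, S. M\'el\'eard, Martingale measures and stochastic calculus, \emph{Probab. Theory Related Fields} 84 (1990).
\bibitem{ENJ} N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987).
\bibitem{FP} E. A. Feinberg, A. Piunovskiy, Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria, \emph{SIAM J. Control Optim.} 57 (2019).
\bibitem{KS} N. N. Krasovskii, A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
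\bibitem{Kr} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.
\bibitem{La} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, \emph{SIAM J. Control Optim.} 55 (2017); arXiv:1609.08064.
\bibitem{PW} H. Pham, X. Wei, Bellman equation and viscosity solutions for mean-field stochastic control problem, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).
\bibitem{PY} S. Pradhan, S. Y\"uksel, Near optimality of Lipschitz and smooth policies in controlled diffusions, arXiv:2405.16223.
\bibitem{Pr} A. Pratelli, On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007).
\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\end{thebibliography}

\end{document}
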